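# Nearly linear convergence of explicit barrier-gradient schemes for self-concordant convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the explicit scheme $x^{k+1}=x^k-\Delta t_k\operatorname{grad}_h(f+\varepsilon_k\Phi)(x^k)$ for minimizing a convex function $f$ over a compact convex set. Here $\Phi$ is a self-concordant barrier for the whole feasible set, and $f/\varepsilon+\Phi$ is assumed self-concordant, as it is for linear or convex quadratic $f$. The gradient is taken in a Hessian metric that varies slowly with respect to $\Phi$, such as the Euclidean, entropic or logarithmic metric. We prove that the choice of the scalar stepsize alone overcomes the ill-conditioning of the barrier. Suppose that, near the central path, the spectrum of the barrier Hessian relative to the metric lies in $m$ clusters of bounded ratio. This always holds with $m$ equal to the dimension, and it holds with $m=2$ for linear programs in the Euclidean metric. From a point near the central path, and in exact arithmetic, a predetermined sequence of step lengths in the local norm gives an error $O(\exp(-ck^{1/m}))$ without forming the Hessian. Stepsizes drawn from its eigenvalues give $O(\exp(-ck/(\log k)^{m-1}))$. The constants depend on the problem. All iterates are strictly feasible, and no uniqueness, strict complementarity or growth condition is required.

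## 1 Introduction

The subject of this paper is the convex program

$$(P)\qquad v(P)=\min\{f(x)\mid Ax=b,\ x\in\overline C,\ g_j(x)\le0,\ j\in I\},$$

where $C\subset\mathbb R^n$ is open and convex, $I$ is finite, and $f$ and the $g_j$ are convex. We ask how fast $(P)$ can be solved by a strictly feasible method that only moves along the gradient of a barrier function.

A strongly convex quadratic with Hessian eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ shows what is at stake. Euler's method for its gradient flow is stable for stepsizes below $2/\lambda_1$, and then needs about $\lambda_1/\lambda_n$ steps to halve the error. On the other hand, the $n$ stepsizes $1/\lambda_i$ reach the minimizer exactly. Variable stepsizes have been used in this spirit since Young [17]; see also [7].

For a barrier function, $\lambda_1/\lambda_n$ typically tends to infinity as the barrier parameter vanishes [11, 16], and the quadratic remedy breaks down. A long step amplifies every residual in the stiff directions and may leave the feasible set. Moreover, the nonlinear terms create new residuals at each step. The usual answer is Newton's method [13].

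Alvarez and López [3] proposed to couple a barrier penalty $f_\varepsilon$ with the Hessian Riemannian gradient flow [2] of a simple kernel $h$. They proved value convergence for the resulting flow and for its implicit discretization. They also experimented with the explicit scheme

$$x^{k+1}=x^k-\Delta t_k\operatorname{grad}_hf_{\varepsilon_k}(x^k),\tag{1}$$

which does not invert the Hessian of the penalty. In [3, Section 6] they asked for convergence rates of such schemes, and suggested that a suitable variable stepsize might help.

The general rates known for related first-order interior methods are sublinear [4, 14]. For mirror descent with a logarithmic barrier and constant stepsize, the rate $O(\log k/k)$ is tight [6]. Vladu [15] obtains linear convergence from a gradient oracle for the barrier, but maintains a full preconditioning matrix.

Without constraints, long steps improve the polynomial rate of gradient descent on smooth convex functions [1], and give nearly linear local convergence under quartic growth [5]. The closest work is that of Kelner et al. [10], who nest long and short steps to minimize a sum of smooth, strongly convex functions acting on mutually orthogonal subspaces. A barrier function has no such splitting, its curvature is unbounded, and the metric in (1) moves with the iterate.

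We answer the question of [3] for $f_\varepsilon=f+\varepsilon\Phi$, where $\Phi$ is a self-concordant barrier for a compact feasible set and $f_\varepsilon/\varepsilon$ is self-concordant. This includes linear, convex quadratically constrained, second-order cone and semidefinite programs, and the six kernels listed in [3]. Let $m$ be the number of spectral clusters, defined in Section 2.2, which need never exceed the dimension. From a point near the central path, the scheme (1) stays strictly feasible and satisfies

- $f(x^k)-v(P)=O(\exp(-ck^{1/m}))$, with step lengths fixed in advance (Theorem 3.1);
- $f(x^k)-v(P)=O(\exp(-ck/(\log k)^{m-1}))$, with reciprocals of Hessian eigenvalues as stepsizes (Theorem 4.1).

The first rule needs one gradient and one second directional derivative per step. The second is no cheaper than Newton's method. Its purpose is to show that the gradient direction itself costs at most a power of $\log\log(1/\mathrm{Tol})$, for a tolerance $\mathrm{Tol}$. Our setting differs from that of [3] in two respects: $\Phi$ also penalizes the boundary of $C$, and the inverse barrier is not covered.

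Several ingredients are borrowed. Nested long and short steps appear in [10] and, for stiff equations, in [8]. Geometrically decreasing step lengths come from subgradient optimization [9], and the update of $\varepsilon$ is that of short-step path following [13]. What makes them work here is a triangular change of variables, which reduces (1) to a diagonal model with errors independent of the condition number.

Section 2 contains the hypotheses and this change of variables. Sections 3 and 4 treat the two rules. Section 5 counts the clusters for some classes of problems, and shows that stable stepsizes are exponentially slower already on a disc. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Quick review on self-concordant barriers

Put $\mathcal A=\{x\mid Ax=b\}$, $E=\ker A$ and $d=\dim E\ge1$. Let $\mathcal F$ be the feasible set of $(P)$ and $\mathcal F^0$ its interior relative to $\mathcal A$. All derivatives are taken along $E$.

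A convex function $F\in\mathcal C^3(\mathcal F^0)$ is *self-concordant* if it tends to $+\infty$ at the boundary of $\mathcal F^0$ and $|D^3F[v,v,v]|\le2D^2F[v,v]^{3/2}$. It is a *$\nu$-barrier*, with $\nu\ge1$, if moreover $DF[v]^2\le\nu D^2F[v,v]$. We assume

$$(H_P)\quad\begin{cases}(a)\ \mathcal F\text{ is compact},\ \mathcal F^0\ne\emptyset,\text{ and }f\text{ is convex and continuous on }\mathcal F.\\(b)\ \Phi\text{ is a }\nu\text{-barrier on }\mathcal F^0.\\(c)\ F_\varepsilon:=f/\varepsilon+\Phi\text{ is self-concordant for }0<\varepsilon\le\varepsilon_0.\end{cases}$$

Condition (c) is automatic for linear or convex quadratic $f$. The *local norm* and the *Newton decrement* are

$$\|v\|_x=D^2F_\varepsilon(x)[v,v]^{1/2},\qquad\delta_\varepsilon(x)=\max_{\|v\|_x\le1}DF_\varepsilon(x)[v].$$

The minimizers $x_\varepsilon$ of $F_\varepsilon$ form the central path. We use the following facts from [12, Chapter 5]:

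- If $y\in\mathcal A$ and $\rho=\|y-x\|_x<1$, then $y\in\mathcal F^0$ and
$$(1-\rho)^2D^2F_\varepsilon(x)\preceq D^2F_\varepsilon(y)\preceq(1-\rho)^{-2}D^2F_\varepsilon(x).\tag{2}$$
- If $\delta=\delta_\varepsilon(x)<1$, then $\|x-x_\varepsilon\|_x\le\delta/(1-\delta)$.
- $f(x_\varepsilon)-v(P)\le\nu\varepsilon$.

### 2.2 The explicit scheme for solving (P)

The kernel $h\in\mathcal C^3(\mathcal F^0)$ is required to satisfy

$$(H_h)\quad D^2h(x)\succ0\text{ on }E,\qquad|D^3h(x)[v,w,w]|\le2\,D^2\Phi(x)[v,v]^{1/2}\,D^2h(x)[w,w].$$

**Example 2.1.** Suppose that $\Phi$ is the standard logarithmic barrier of $C$ plus a barrier for the other constraints. Then $(H_h)$ holds for the kernels of [3, Example 2.1].

- For $h_1=\frac12\|x\|^2$ it is trivial.
- For $h_2=-\sum\sqrt{1-x_i^2}$, the ratio of the third to the second derivative of a summand is $\frac32\big(\frac1{1-x_i}-\frac1{1+x_i}\big)$. For $h_3=\sum(x_i\log x_i-x_i)$ it is $-1/x_i$.
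- For $h_4=-\sum\log x_i$, and for $h_5=-\log\det x$ on the second-order cone, $(H_h)$ follows from self-concordance.
- For the entropy $h_6$ of that cone, with unit element $\mathbf e$, use $D^2h_6(x)=\int_0^\infty D^2h_5(x+t\mathbf e)\,dt$ and $D^2h_5(x+t\mathbf e)\preceq D^2h_5(x)$.

Let $Z(x)=\operatorname{grad}_hF_\varepsilon(x)$ be the vector of $E$ defined by $D^2h(x)[Z(x),\cdot]=DF_\varepsilon(x)$. With $\eta_k=\varepsilon_k\Delta t_k$, the scheme (1) reads

$$x^{k+1}=x^k-\eta_kZ(x^k).\tag{3}$$

The *length* of this step is $s_k=\eta_k\|Z(x^k)\|_{x^k}$. Prescribing $s_k$ determines $\eta_k$, unless $Z(x^k)=0$, in which case the iterate does not move.

Let $\lambda_1(x)\ge\dots\ge\lambda_d(x)>0$ be the eigenvalues of $D^2F_\varepsilon(x)$ relative to $D^2h(x)$. Given an integer $m\ge1$ and $\kappa\ge1$, we consider the condition

$$(H_{m,\kappa})\quad\text{if }\varepsilon\le\varepsilon_0\text{ and }\delta_\varepsilon(x)\le\tfrac14,\text{ the }\lambda_i(x)\text{ lie in }m\text{ intervals of the form }[\mu,\kappa\mu].$$

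The intervals may depend on $x$ and $\varepsilon$, and nothing is assumed about their positions. In particular, **$(H_{d,1})$ always holds**.

**Lemma 2.2.** *Assume $(H_P)$ and $(H_h)$, and let $x\in\mathcal F^0$ and $\varepsilon\le\varepsilon_0$.*

*(a) If $\rho=\|y-x\|_x<1$, then (2) also holds for $D^2h$. Moreover,*
$$(1-\rho)^4\le\frac{\lambda_i(y)}{\lambda_i(x)}\le(1-\rho)^{-4},\qquad\delta_\varepsilon(y)\le\frac1{1-\rho}\Big(\delta_\varepsilon(x)+\frac\rho{1-\rho}\Big).$$

*(b) If $\delta_\varepsilon(x)\le1/4$, then $f(x)-v(P)\le2\nu\varepsilon$.*

*(c) If $\varepsilon'=\varepsilon/(1+a)$ with $a>0$, then $\delta_{\varepsilon'}(x)\le(1+a)\delta_\varepsilon(x)+a\sqrt\nu$. Passing from $\varepsilon$ to $\varepsilon'$ multiplies each $\lambda_i(x)$ by a factor in $[1,1+a]$.*

*Proof.* (a) Since $D^2\Phi\preceq D^2F_\varepsilon$, the derivative of $t\mapsto\log D^2h(x+t(y-x))[w,w]$ is at most $2\rho/(1-t\rho)$ in absolute value. Integration gives (2) for $D^2h$, and the min-max principle gives the eigenvalue bounds. The last estimate follows by integrating (2) along the segment.

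(b) By convexity,
$$\frac{f(x)-f(x_\varepsilon)}\varepsilon\le(DF_\varepsilon(x)-D\Phi(x))[x-x_\varepsilon]\le\frac13\Big(\frac14+\sqrt\nu\Big)\le\nu.$$

(c) Use $DF_{\varepsilon'}=(1+a)DF_\varepsilon-aD\Phi$ and $D^2\Phi\preceq D^2F_\varepsilon\preceq D^2F_{\varepsilon'}\preceq(1+a)D^2F_\varepsilon$. □

By (a), it suffices to check $(H_{m,\kappa})$ on the central path, at the price of multiplying $\kappa$ by an absolute constant.

Both rules are organized in *cycles* $p=0,1,\dots$. Given a small $\sigma>0$, the barrier parameter during cycle $p$ is

$$\varepsilon^{(p)}=\varepsilon_0(1+\sigma/\sqrt\nu)^{-p}.\tag{4}$$

We assume that $\delta_{\varepsilon_0}(x^0)\le\sigma$, and we let $K_0=\lambda_1(x^0)/\lambda_d(x^0)$ for $\varepsilon=\varepsilon_0$.

**Remark 2.3.** Such an $x^0$ is reached from any point of $\mathcal F^0$ by finitely many steps (3), with $\varepsilon=\varepsilon_0$ and exact line search. Indeed, $F_{\varepsilon_0}$ has compact level sets, and $-Z$ is a continuous descent field vanishing only at $x_{\varepsilon_0}$. The cost of this phase does not depend on the final accuracy.

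### 2.3 A triangular factorization of the metric

Fix $\varepsilon$ and a *base point* $\bar x\in\mathcal F^0$, and give $E$ the Euclidean norm $|\cdot|=\|\cdot\|_{\bar x}$. Let $\gamma(x)$ be the gradient of $F_\varepsilon$ for this norm, and let $M(x)$ be the inverse of the operator representing $D^2h(x)$. Then

$$Z=M\gamma,\qquad|\gamma(\bar x)|=\delta_\varepsilon(\bar x),\qquad\gamma'(x)=\mathrm{Id}+O(|x-\bar x|),$$

the last relation holding near $\bar x$ by (2). The operator $\Gamma=M(\bar x)$ is self-adjoint, with eigenvalues $\lambda_i(\bar x)$.

Suppose that these eigenvalues lie in $m$ intervals of ratio $\kappa$. Grouping eigenvectors, we obtain an orthogonal decomposition $E=E_1\oplus\dots\oplus E_m$ and eigenvalues $\mu_1\ge\dots\ge\mu_m$ such that $\Gamma_i=\Gamma|_{E_i}$ has spectrum in $[\mu_i,\kappa\mu_i]$. Some $E_i$ may be trivial. Subscripts refer to this decomposition.

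**Lemma 2.4.** *There is $\rho_0\in(0,1/2)$ such that on the ball $|x-\bar x|\le\rho_0$,*
$$M(x)=L(x)\,\Gamma\,U(x),$$
*where $L$ and $U$ are of class $\mathcal C^1$, equal the identity at $\bar x$, and have derivatives of norm $O(1)$. The operator $U$ is block upper triangular, and*
$$\|(U(x)-\mathrm{Id})_{il}\|=O\big(\sqrt{\mu_l/\mu_i}\,|x-\bar x|\big)\qquad(i\le l).\tag{5}$$
*The radius and the implied constants depend only on $m$ and $\kappa$.*

*Proof.* Put $N=\Gamma^{-1/2}M\Gamma^{-1/2}$, so that $N(\bar x)=\mathrm{Id}$. By $(H_h)$, the derivative of $N^{-1}$ in a direction $v$ lies between $-2\|v\|_xN^{-1}$ and $2\|v\|_xN^{-1}$. Hence $N=\mathrm{Id}+O(|x-\bar x|)$ and $\|N'\|=O(1)$.

Block Gaussian elimination gives $N=L_0U_0$, with $L_0$ block unit lower triangular and $U_0$ block upper triangular. It involves $m-1$ Schur complements, each with a pivot close to the identity. So $L_0$ and $U_0$ equal the identity at $\bar x$, and their derivatives are bounded in terms of $m$.

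Set $L=\Gamma^{1/2}L_0\Gamma^{-1/2}$ and $U=\Gamma^{-1/2}U_0\Gamma^{1/2}$. Then $L\Gamma U=M$. The first conjugation multiplies the norm of a block $(i,l)$ with $i>l$ by at most $\sqrt{\kappa\mu_i/\mu_l}\le\sqrt\kappa$. The second multiplies that of a block with $i\le l$ by at most $\sqrt{\kappa\mu_l/\mu_i}\le\sqrt\kappa$. All the assertions follow. □

We will work with the variable $\xi(x)=U(x)\gamma(x)$, for which

$$Z(x)=L(x)\,\Gamma\,\xi(x),\qquad\xi(\bar x)=\gamma(\bar x).\tag{6}$$

## 3 Predetermined step lengths and convergence to the optimal value

Given $m$ and $\kappa$, put

$$r=4\kappa,\qquad\chi=\frac1{8\kappa^2\sqrt m},\qquad q=1-\frac\chi{4r},$$

and let $\ell$ be the least integer with $16\sqrt m\,q^\ell\le1$. Write $S_B(i)$ for the sum of the digits of the integer $i$ in base $B$. Given an integer $B_0\ge\ell$, cycle $p$ consists of steps with the lengths

$$\sigma\,q^{S_B(i)},\qquad i=0,1,\dots,\ell B^{m-1}-1,\qquad\text{where }B=B_0+p.\tag{7}$$

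For $m=2$, these are $\sigma$ times $1,q,\dots,q^{B-1}$, then $q,q^2,\dots,q^B$, and so on, $\ell$ times.

**Theorem 3.1.** *Assume $(H_P)$, $(H_h)$ and $(H_{m,\kappa})$. There is $\sigma_0>0$, depending only on $m$ and $\kappa$, with the following property. If $\delta_{\varepsilon_0}(x^0)\le\sigma\le\sigma_0$, $\sigma>0$ and $4rK_0q^{B_0-1}\le1$, then the scheme (3), (4), (7) satisfies:*

*(i) Every iterate belongs to $\mathcal F^0$, and those of cycle $p$ have $\delta_{\varepsilon^{(p)}}\le1/4$.*

*(ii) For every $k\ge0$,*
$$f(x^k)-v(P)\le2\nu\varepsilon_0\,(1+\sigma/\sqrt\nu)^{B_0-(k/\ell)^{1/m}}.$$

*(iii) For $\sigma=\sigma_0$ and the least admissible $B_0$, the error stays below $\mathrm{Tol}\in(0,\nu\varepsilon_0]$ after*
$$O\Big(\big[\log(2K_0)+\sqrt\nu\log(2\nu\varepsilon_0/\mathrm{Tol})\big]^m\Big)$$
*steps, with a constant depending only on $m$ and $\kappa$.*

*Proof.* We first study a diagonal model with arbitrary small errors.

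**Lemma 3.2.** *Let $\Gamma$ be as in Section 2.3, and let $B\ge\ell$ satisfy $4rq^{B-1}\mu_1/\mu_m\le1$. Suppose that $|\xi^0|\le r\sigma$ and*
$$\xi^{k+1}=\xi^k-s_k\Big(\frac{\Gamma\xi^k}{|\Gamma\xi^k|}+w^k\Big),\qquad|w^k|\le(1-q)^{m+1},\tag{8}$$
*where $s_k=\sigma q^{S_B(k)}$ and the quotient is $0$ if $\xi^k=0$. Then $|\xi^k|\le2r\sqrt m\,\sigma$ for all $k\le\ell B^{m-1}$, and $|\xi^k|\le r\sigma/4$ for $k=\ell B^{m-1}$.*

*Proof of Lemma 3.2.* Consider a step of length $s$. Apart from the error, it moves $\xi_i$ by $s'=s|\Gamma_i\xi_i|/|\Gamma\xi|\le s$ in the direction $-\Gamma_i\xi_i$. We have $\langle\Gamma_i\xi_i,\xi_i\rangle\ge|\Gamma_i\xi_i||\xi_i|/\kappa$. Expanding the square, we see that

$$\text{if }s'\le|\xi_i|/\kappa,\text{ this move reduces }|\xi_i|\text{ by at least }s'/(2\kappa).\tag{9}$$

Otherwise, the new norm is at most $(\kappa+1)s'\le2\kappa s$.

Call the sequence $(\tau q^{S_B(k)})_{0\le k<B^j}$ a *word* of depth $j$ and amplitude $\tau$. Its terms are at most $\tau$, and their sum is at most $\tau(1-q)^{-j}$. So along a word of depth at most $m$, the errors total at most $(1-q)\tau$. Consequently,

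$$\text{if }X\ge2\kappa\tau\text{ and }|\xi_i|\le X\text{ at some point of the word, then }|\xi_i|\le X+(1-q)\tau\text{ at its later points.}\tag{10}$$

The points of a word include the one reached by its last step. Taking $X=r\sigma$ proves the first assertion. Notice that this bound uses (8) only for the steps already made.

We now prove the following claim by induction on $j\le m$.

*Claim $j$. Let $\beta\ge0$. Suppose that a word of depth $j$ and amplitude $\tau$ starts with $|\xi_i|\le\beta/\mu_i+r\tau$ for $i\le j$, and that $\mu_i|\xi_i|\le\beta$ for $i>j$ at all its points. Then at its last point, $\mu_i|\xi_i|\le\beta+\mu_m\tau$ for every $i$.*

Claim $0$ is trivial. For $j\ge1$, the word is a concatenation of subwords of depth $j-1$ and amplitudes $\tau_l=\tau q^l$, $0\le l<B$. Put $\beta_l=\beta+3r\mu_j\tau_l$. We show by induction on $l$ that

$$\text{at the start of subword }l:\quad|\xi_j|\le\beta/\mu_j+2r\tau_l,\qquad|\xi_i|\le\beta_l/\mu_i+r\tau_l\quad(i<j);\tag{11}$$

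$$\text{at its end}:\quad\mu_i|\xi_i|\le\beta_l+\mu_m\tau_l\quad\text{for every }i.\tag{12}$$

Clearly (11) holds for $l=0$. If it holds for $l$, then (10) gives $\mu_j|\xi_j|\le\beta_l$ throughout the subword. Claim $j-1$, with $\beta_l$ in place of $\beta$, then yields (12).

For $i<j$ we have $\mu_m\le\mu_j\le\mu_i$, so (12) implies
$$|\xi_i|\le\beta_{l+1}/\mu_i+(3r(1-q)+1)\tau_l\le\beta_{l+1}/\mu_i+r\tau_{l+1}.$$
This is the second part of (11) for $l+1$. For the first part, we distinguish two cases at the start of subword $l$.

If $|\xi_j|\le\beta/\mu_j+r\tau_l$, which is true for $l=0$, then (10) suffices, because $r+1-q\le2rq$.

Otherwise $l\ge1$. Since $3r+1\le4rq$, the estimate (12) for $l-1$ gives
$$\mu_i|\xi_i|\le\beta+4r\mu_j\tau_l\le4\mu_j|\xi_j|\qquad\text{for every }i.$$
Hence $|\Gamma\xi|\le4\kappa\sqrt m\,|\Gamma_j\xi_j|$. The first step of the subword has length $\tau_l\le|\xi_j|/\kappa$. By (9), it reduces $|\xi_j|$ by at least $\chi\tau_l$, apart from the error. As the errors along the subword total at most $(1-q)\tau_l\le\chi\tau_l/2$, the argument for (10) shows that the subword ends with
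$$|\xi_j|\le\beta/\mu_j+(2r-\chi/2)\tau_l=\beta/\mu_j+2r\tau_{l+1}.$$

This proves (11) and (12). For $l=B-1$, the right side of (12) is at most $\beta+4r\mu_1q^{B-1}\tau\le\beta+\mu_m\tau$, which proves the claim.

Finally, take $j=m$, $\beta=0$, $\tau=\sigma$ and $l=\ell-1$ in (12). This uses only the first $\ell B^{m-1}$ steps. It gives $|\xi_i|\le(3r+1)\sigma q^{\ell-1}\le4r\sigma q^\ell$ for every $i$, and so $|\xi|\le r\sigma/4$. □

We return to the theorem. All implied constants depend only on $m$ and $\kappa$, and $\sigma_0$ is decreased finitely many times. Let $\bar x$ be the first point of cycle $p$, let $\varepsilon=\varepsilon^{(p)}$, and put $K_p=\lambda_1(\bar x)/\lambda_d(\bar x)$. We prove by induction that

$$\delta_\varepsilon(\bar x)\le r\sigma,\qquad4rK_pq^{B_0+p-1}\le1.\tag{13}$$

This holds for $p=0$. Assume it for $p$, and apply Lemma 2.4 with base point $\bar x$. Let $\mathcal B$ be the ball $|x-\bar x|\le8r\sqrt m\,\sigma$, which lies in $\mathcal F^0$. On $\mathcal B$ we have $\gamma=O(\sigma)$ and $\delta_\varepsilon\le1/4$, and therefore

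$$\xi'(x)=U(x)\gamma'(x)+U'(x)[\cdot]\,\gamma(x)=\mathrm{Id}+O(\sigma).\tag{14}$$

By (2) and (6), a step of length $s$ from a point of $\mathcal B$ with $\xi\ne0$ is
$$-s\,\frac{L\Gamma\xi}{\|L\Gamma\xi\|_x}=-s\Big(\frac{\Gamma\xi}{|\Gamma\xi|}+O(\sigma)\Big).$$
Together with (14), this shows that the vectors $\xi(x^k)$ satisfy (8) as long as the iterates remain in $\mathcal B$.

They do remain there. Indeed, the first bound of Lemma 3.2 and (14) give
$$|x^k-\bar x|\le2|\xi(x^k)-\xi(\bar x)|\le6r\sqrt m\,\sigma,$$
and the next step has norm at most $2\sigma$.

At the end of the cycle, Lemma 3.2 gives $\delta_\varepsilon\le(1+O(\sigma))|\xi|\le r\sigma/3$. By Lemma 2.2(c), the update (4) raises this bound to at most $(1+\sigma)r\sigma/3+\sigma\le r\sigma$. By Lemma 2.2(a) and (c), $K_{p+1}\le(1+O(\sigma))K_p\le K_p/q$. This proves (13) for $p+1$, and hence (i).

If step $k$ belongs to cycle $p$, then
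$$k\le\ell(p+1)(B_0+p)^{m-1}\le\ell(B_0+p)^m.$$
Thus (ii) follows from Lemma 2.2(b). Statement (iii) follows from (ii), since the least admissible $B_0$ is $O(\log(2K_0))$. □

**Remark 3.3.** For $m=d$ and $\kappa=1$, the lengths (7) depend only on $d$ and on an upper bound for $K_0$. Converting a length into a stepsize requires only the number $\|Z(x)\|_x$. For $\Phi=-\sum_j\log(-g_j)$, it is given by
$$\|v\|_x^2=\frac{D^2f(x)[v,v]}\varepsilon+\sum_j\Big(\frac{Dg_j(x)[v]^2}{g_j(x)^2}+\frac{D^2g_j(x)[v,v]}{-g_j(x)}\Big).$$
For quadratic data, this costs as much as one gradient.

## 4 Spectral stepsizes and nearly linear convergence

In Lemma 3.2, each stiff component is reduced at a linear rate, which costs one logarithm per cluster. When the eigenvalues are available, the reduction can be made superlinear.

**Theorem 4.1.** *Assume $(H_P)$ and $(H_h)$. There are $\sigma>0$ and a rule for the steps of each cycle, both depending only on $d$, with the following properties whenever $\delta_{\varepsilon_0}(x^0)\le\sigma$.*

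*(i) Each $\eta_k$ is the reciprocal of an eigenvalue $\lambda_i$ at the current iterate or at an earlier iterate of the same cycle. The rule uses no information other than these eigenvalues.*

*(ii) Every iterate of (3), (4) belongs to $\mathcal F^0$, and those of cycle $p$ have $\delta_{\varepsilon^{(p)}}\le1/4$.*

*(iii) If $(H_{m,\kappa})$ holds, in particular for $(m,\kappa)=(d,1)$, there is $c>0$, depending only on $d$ and $\kappa$, such that*
$$f(x^k)-v(P)\le2\nu\varepsilon_0\,(1+\sigma/\sqrt\nu)^{\,1-ck/[\log(k+3+\log K_0)]^{m-1}}\qquad(k\ge0).$$

*Proof.* Unless stated otherwise, constants depend only on $d$. Fix $\varepsilon$ and a point $x^\circ$ with $\delta_\varepsilon(x^\circ)\le1/10$. By Lemma 2.2(a), $\delta_\varepsilon\le1$ on the ball $\|x-x^\circ\|_{x^\circ}\le1/10$. For $1\le j<d$, choose $Q_j\ge16$ with $\lambda_j/\lambda_{j+1}\le Q_j$ on this ball. Put
$$\Pi_0=1,\qquad\Pi_j=\prod_{i=1}^j\log\log Q_i,\qquad\lambda_{d+1}=0.$$

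Let $T_x$ be the operator on $E$ defined by $D^2h(x)[T_xv,\cdot]=D^2F_\varepsilon(x)[v,\cdot]$. It is self-adjoint for $\|\cdot\|_x$, with eigenvalues $\lambda_i(x)$. We say that $x$ is *$(\beta,e)$-balanced* if

$$Z(x)=u+T_xv\qquad\text{for some }u,v\in E\text{ with }\|u\|_x\le\beta,\ \|v\|_x\le e.$$

Thus $(0,e)$-balanced means $\delta_\varepsilon(x)\le e$. In general, $\beta$ bounds the part of the gradient that is tolerated, and $e$ measures the part still to be removed.

**Lemma 4.2.** *Each statement below holds, with its own constant $c$, for all sufficiently small $e>0$. The constant and the threshold depend only on $d$.*

*$(A_j)$, for $0\le j<d$. Let $\bar x$ be $(\beta,e)$-balanced, with $\lambda_{j+1}(\bar x)e\le\beta$ and $\|\bar x-x^\circ\|_{x^\circ}\le4^{-j-2}$. Then at most $c\Pi_j$ steps, with $\eta\le e/\beta$ and total length at most $ce$, lead to a point $x$ with $\|Z(x)\|_x\le c\beta$.*

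*$(R_j)$, for $1\le j\le d$. Let $\bar x$ be $(\beta,e)$-balanced, with $\beta\le\lambda_j(\bar x)e$ and $\|\bar x-x^\circ\|_{x^\circ}\le2\cdot4^{-j-2}$. Then at most $c\Pi_{j-1}$ steps, with $\eta\le1/\lambda_j(\bar x)$ and total length at most $ce$, lead to a $(\beta^+,e^+)$-balanced point, where*
$$\beta^+=(1+c\sqrt e)\big(\beta+\lambda_{j+1}(\bar x)e\big),\qquad e^+=ce^{3/2}.$$

*Proof of Lemma 4.2.* We proceed in the order $A_0,R_1,A_1,\dots,A_{d-1},R_d$. Each construction calls earlier ones from points at distance $O(e)$ from $\bar x$. For small $e$, the conditions on the distance to $x^\circ$ are therefore met.

Statement $(A_0)$ needs no step, since $\|Z(\bar x)\|_{\bar x}\le\beta+\lambda_1(\bar x)e\le2\beta$.

*Proof of $(R_j)$.* Apply Lemma 2.4 at $\bar x$ with $d$ one-dimensional blocks. Thus $\mu_i=\lambda_i(\bar x)$, and we use coordinates in an orthonormal eigenbasis of $\Gamma$. Put $\mu_{d+1}=0$. We have $\gamma(\bar x)=\Gamma^{-1}u+v$ with $|u|\le\beta$ and $|v|\le e$. We begin with two observations on a ball $|x-\bar x|\le c_1e$, where $c_1$ is any constant.

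First, suppose that $\Gamma\xi(x)=\tilde u+\Gamma\tilde v$. Since $T_x=M(x)\gamma'(x)$, formula (6) gives
$$Z(x)=L\tilde u+T_x\,\gamma'(x)^{-1}U^{-1}\tilde v.$$
Hence
$$x\text{ is }\big((1+O(e))|\tilde u|,\ (1+O(e))|\tilde v|\big)\text{-balanced}.\tag{15}$$

Second, let $y(x)=\gamma(\bar x)+x-\bar x$, so that $\gamma(x)=y(x)+O(e^2)$. Because $|\gamma(\bar x)|\le1$,
$$|\gamma_l(x)|\le\min\{1,\beta/\mu_l\}+O(e)\le\sqrt{\beta/\mu_l}+O(e).$$
The weights in (5) now give $|\xi_i-\gamma_i|=O(e\sqrt{\beta/\mu_i}+e^2)$. By the arithmetic-geometric mean inequality,
$$\xi_i(x)=y_i(x)+O(\omega_i),\qquad\omega_i:=e^{3/2}+\sqrt e\,\beta/\mu_i.\tag{16}$$

We construct the steps in $j$ stages, indexed by $i=j,j-1,\dots,1$. Suppose that the stages before stage $i$ have total length $O(e)$, and let $x$ be the current point. By (15) and (16), $x$ is $(c_2\beta,c_2e)$-balanced for some constant $c_2$. Put
$$e'=c_2e,\qquad\beta'=2\mu_ie'.$$
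Since $\beta\le\mu_je\le\mu_ie$, the point $x$ is $(\beta',e')$-balanced. Also $\lambda_i(x)\le2\mu_i$, so $(A_{i-1})$ applies. It uses steps with $\eta\le1/(2\mu_i)$ and total length $O(e)$, and it reaches a point where $\|Z\|=O(\mu_ie)$. From that point we make one step with $\eta=1/\mu_i$. This step has length $O(e)$, and it completes stage $i$.

There are at most $d$ stages. So the total length is $O(e)$, the number of steps is $O(\Pi_{j-1})$, and every $\eta$ is at most $1/\mu_j$.

It remains to examine the last point. Consider any of the steps just made, including those of the inner calls. Its displacement is $\Delta=-\eta L\Gamma\xi=-\eta\Gamma\xi+O(e|\Delta|)$. By (16), it replaces $y_i$ with
$$(1-\eta\mu_i)\,y_i+\eta\mu_i\,O(\omega_i)+O(e|\Delta|).\tag{17}$$
When $\eta\mu_i\le1$, the first two terms form a convex combination. The last terms add up to $O(e^2)$ over all the steps.

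For $i\le j$, the final step of stage $i$ has $\eta\mu_i=1$, and all later steps have $\eta\mu_i\le1$. So at the last point, $y_i$ and $\xi_i$ are $O(\omega_i)$. This is $O(e^{3/2})$, because $\beta/\mu_i\le e$.

For $i>j$, every step has $\eta\mu_i\le1$. So at the last point,
$$|\xi_i|\le|\gamma_i(\bar x)|+O(\omega_i)\le\frac{|u_i|+\mu_{j+1}|v_i|+O(\sqrt e\,\beta)}{\mu_i}+O(e^{3/2}).$$

Thus $\Gamma\xi=\tilde u+\Gamma\tilde v$, with $|\tilde u|\le\beta+\mu_{j+1}e+O(\sqrt e\,\beta)$ and $|\tilde v|=O(e^{3/2})$. Now (15) proves $(R_j)$.

*Proof of $(A_j)$ for $j\ge1$.* Start from $(x_0,\beta_0,e_0)=(\bar x,\beta,e)$. As long as $\lambda_j(x_t)e_t>\beta_t$, apply $(R_j)$ to obtain $x_{t+1}$ and $(\beta_{t+1},e_{t+1})=(\beta_t^+,e_t^+)$.

For small $e$ we have $e_{t+1}\le e_t^{5/4}\le e_t/2$. Hence the total length is $O(e)$, and the eigenvalues stay within a factor $2$ of their values at $\bar x$. Also $\prod_t(1+c\sqrt{e_t})\le2$, whence
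$$\beta\le\beta_t\le2\Big(\beta+2\lambda_{j+1}(\bar x)\sum_te_t\Big)\le10\beta.$$
Every step has $\eta\le1/\lambda_j(x_t)<e_t/\beta_t\le e/\beta$.

Since $\lambda_j(x_t)\le2Q_j\lambda_{j+1}(\bar x)\le2Q_j\beta/e$, the loop stops at the latest when $e_t\le e/(2Q_j)$. This happens after $O(\log\log Q_j)$ repetitions, because $e_t\le e^{(5/4)^t}$. When it stops, $\lambda_j(x_t)e_t\le\beta_t$, and we finish by applying $(A_{j-1})$ with $(\beta_t,e_t)$. Its steps also have $\eta\le e/\beta$. The total number of steps is $O(\Pi_j)$. □

We return to the theorem. Let $x^\circ$ be the first point of a cycle, and suppose that $\delta_\varepsilon(x^\circ)\le3\sigma$. The cycle consists of $(R_d)$, applied at $x^\circ$ with $\beta=0$ and $e=3\sigma$. The constructions above depend only on eigenvalues and on constants, which gives (i).

The cycle has total length $O(\sigma)$. For small $\sigma$, its iterates therefore lie in $\mathcal F^0$ and have $\delta_\varepsilon\le1/4$. It ends with $\delta_\varepsilon=O(\sigma^{3/2})\le\sigma$. By Lemma 2.2(c), the next cycle starts with decrement at most $(1+\sigma)\sigma+\sigma\le3\sigma$. This proves (ii).

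By Lemma 2.2, $\lambda_1/\lambda_d\le2^pK_0$ at the start of cycle $p$, again for small $\sigma$. Under $(H_{m,\kappa})$, at most $m-1$ of the ratios $\lambda_j/\lambda_{j+1}$ at that point exceed $\kappa$. We may take $Q_j=16\cdot2^pK_0$ for these indices and $Q_j=16\kappa$ for the others. So cycle $p$ has
$$O\big([\log(p+3+\log K_0)]^{m-1}\big)$$
steps, with a constant depending on $d$ and $\kappa$.

If step $k$ belongs to cycle $p$, then $p\le k$, and consequently $k=O\big((p+1)[\log(k+3+\log K_0)]^{m-1}\big)$. Lemma 2.2(b) now gives (iii). □

## 5 Some specializations and a comparison

In this section $\Phi$ is the logarithmic barrier of all the inequality constraints. We write $\asymp$ for comparability up to constants that depend on the problem and on $\varepsilon_0$, but not on $\varepsilon\le\varepsilon_0$.

### 5.1 Linear programs

**Proposition 5.1.** *Let $(P)$ be a linear program with a bounded feasible set and a strictly feasible point. There is $\kappa$, depending on the problem and on $\varepsilon_0$, such that $(H_{2,\kappa})$ holds for $h_1$. If $C=\mathbb R^n_{++}$, the same is true for $h_4$, and $(H_{3,\kappa})$ holds for $h_3$.*

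*Proof.* Let $z_j$, $1\le j\le\nu$, be the slacks at $x_\varepsilon$, and let $y_j=\varepsilon/z_j$ be the associated multipliers. The slacks are bounded by compactness, and the multipliers by strict feasibility.

Every solvable linear program has a strictly complementary optimal pair $(z^*,y^*)$. From $\langle z-z^*,y-y^*\rangle=0$ we get $\sum_j(z_j^*y_j+z_jy_j^*)=\nu\varepsilon$. Hence $z_j\asymp\varepsilon$ if $z_j^*=0$, and $z_j\asymp1$ otherwise.

Let $P''$ be the orthogonal projector onto the span of the gradients, along $E$, of the constraints with $z_j^*=0$. Define $P'$ likewise, using only those among them that define $C$. In the standard norm,
$$D^2F_\varepsilon(x_\varepsilon)[v,v]\asymp\varepsilon^{-2}\|P''v\|^2+\|v\|^2,\qquad D^2h(x_\varepsilon)[v,v]\asymp\varepsilon^{-\alpha}\|P'v\|^2+\|v\|^2,$$
where $\alpha=0,1,2$ for $h_1,h_3,h_4$, respectively. The range of $P'$ is contained in that of $P''$. By the min-max principle, each $\lambda_i(x_\varepsilon)$ is comparable to $\varepsilon^{-2}$, $\varepsilon^{\alpha-2}$ or $1$. □

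So for $h_1$ or $h_4$, on each such linear program, degenerate or not, the predetermined rule needs $O(\log^2(1/\mathrm{Tol}))$ steps. The spectral rule needs $O(\log(1/\mathrm{Tol})\log\log(1/\mathrm{Tol}))$ steps.

### 5.2 Nonlinear and conic constraints

Let $f$ and the $g_j$ be convex quadratic, and take $h=h_1$. Suppose that the solution satisfies linear independence of the active constraints, strict complementarity and the second-order sufficient condition. Then, along the central path, the eigenvalues of the Hessian of $f_\varepsilon$ have exact order $1/\varepsilon$ or $1$ [11, 16]. So $m=2$ again, whatever the dimension.

Without these conditions, and for second-order cone or semidefinite constraints, one may always take $m=d$. If $Df$, $D\Phi$ and $D^2h$ are semialgebraic, then so is each function $\varepsilon\mapsto\lambda_i(x_\varepsilon)$. Each is therefore comparable to a power of $\varepsilon$, and one may take for $m$ the number of distinct exponents.

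### 5.3 Stable stepsizes

The next result shows that steps far beyond the stability limit of Euler's method are necessary, however the barrier parameter is chosen.

**Proposition 5.2.** *Consider $\min\{-x_1\mid x_1^2+x_2^2\le1\}$ with $h=h_1$. Let $\varepsilon_k>0$ be arbitrary, and let $0<\eta_k\le c/\lambda_1(x^k)$ for some constant $c$. If the iterates are strictly feasible and $x_2^k\ne0$ for all $k$, then*
$$\sum_k\big(f(x^k)-v(P)\big)=+\infty.$$

*Proof.* Put $z=1-\|x\|^2$. Then $\lambda_1=(2z+4\|x\|^2)/z^2\ge2/z^2$. Hence
$$x_2^{k+1}=(1-2\eta_k/z_k)\,x_2^k,\qquad0<2\eta_k/z_k\le cz_k.$$
Moreover, $f(x)-v(P)=1-x_1\ge(z+x_2^2)/2$. If the errors were summable, then $\sum z_k<\infty$, so $x_2^k$ would have a nonzero limit. The errors would then not tend to zero, a contradiction. □

For $c\le1$, the condition $x_2^k\ne0$ follows from $x_2^0\ne0$, because then $2\eta_k/z_k<1$. Such stepsizes thus exclude every rate $O(k^{-1-a})$ with $a>0$. On the same problem, Theorems 3.1 and 4.1 give $O(e^{-c\sqrt k})$ and $O(e^{-ck/\log k})$ for some $c>0$.

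## 6 Concluding remarks

We do not know whether either rate is optimal. For fixed $\varepsilon$, a cycle of Theorem 3.1 reduces the bound on the Newton decrement by a constant factor in $O(\log^{m-1}(2K))$ steps, where $K$ is the condition number. The same power of the logarithm occurs in the lower bound of [10, Theorem 1.7] for deterministic first-order methods in high dimension. That bound concerns a single function, however, and does not apply directly to path following. It is also open whether the logarithm in Theorem 4.1 can be removed, and whether some stepsize rule makes (1) polynomial in both $d$ and $\log(1/\mathrm{Tol})$.

The constants deteriorate quickly with $m$ and $\kappa$, and in Theorem 4.1 with $d$. The analysis assumes exact arithmetic, and we make no claim about practical performance. Finally, it remains to decide whether comparable rates hold for the inverse barrier, or when the constraint $x\in\overline C$ is enforced by the metric alone, as in [3].

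## References

[1] J.M. Altschuler and P.A. Parrilo, *Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization*, arXiv:2309.16530.

[2] F. Alvarez, J. Bolte and O. Brahic, *Hessian Riemannian gradient flows in convex programming*, SIAM J. Control Optim., vol. 43 (2004), pp. 477-501.

[3] F. Alvarez and J. López, *Convergence to the optimal value for barrier methods combined with Hessian Riemannian gradient flows and generalized proximal algorithms*, J. Convex Anal., vol. 17 (2010), pp. 701-720.

[4] I.M. Bomze, P. Mertikopoulos, W. Schachinger and M. Staudigl, *Hessian barrier algorithms for linearly constrained optimization problems*, SIAM J. Optim., vol. 29 (2019), pp. 2100-2127.

[5] D. Davis, D. Drusvyatskiy and L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791.

[6] A. De Marchi, Y. Malitsky and A.B. Taylor, *Mirror descent algorithms with logarithmic barriers*, arXiv:2608.22834.

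[7] R. Fletcher, *A limited memory steepest descent method*, Math. Program., vol. 135 (2012), pp. 413-436.

[8] C.W. Gear and I.G. Kevrekidis, *Telescopic projective methods for parabolic differential equations*, J. Comput. Phys., vol. 187 (2003), pp. 95-109.

[9] J.-L. Goffin, *On convergence rates of subgradient optimization methods*, Math. Program., vol. 13 (1977), pp. 329-347.

[10] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, *Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales*, COLT 2022, arXiv:2111.03137.

[11] W. Murray, *Analytical expressions for the eigenvalues and eigenvectors of the Hessian matrices of barrier and penalty functions*, J. Optim. Theory Appl., vol. 7 (1971), pp. 189-196.

[12] Y. Nesterov, "Lectures on Convex Optimization", 2nd ed., Springer, Cham, 2018.

[13] Y. Nesterov and A. Nemirovskii, "Interior-Point Polynomial Algorithms in Convex Programming", SIAM, Philadelphia, 1994.

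[14] P. Tseng, I.M. Bomze and W. Schachinger, *A first-order interior-point method for linearly constrained smooth optimization*, Math. Program., vol. 127 (2011), pp. 399-424.

[15] A. Vladu, *Interior point methods with a gradient oracle*, STOC 2023, arXiv:2304.04550.

[16] M.H. Wright, *Some properties of the Hessian of the logarithmic barrier function*, Math. Program., vol. 67 (1994), pp. 265-295.

[17] D. Young, *On Richardson's method for solving linear systems with positive definite matrices*, J. Math. Phys., vol. 32 (1953), pp. 243-255.
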